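# Optimal Graph Representations for Learning Heuristics in Grounded and Lifted Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learned planning heuristics run a message-passing neural network (MPNN) on a graph that encodes the task. We prove size bounds over *all* encodings that ignore object names and receive the state and goal as node features. We introduce a partially grounded graph on which one MPNN computes $h^{\max}$ in every domain. On tasks with interchangeable objects, no encoding is smaller by more than a constant factor, provided the task is regular or the action schemas are chordal. Without this proviso, every encoding is still as large, up to a constant factor, as a partial grounding of all but an $\varepsilon$ fraction of the actions. We also show that linear size is achievable exactly for acyclic domains, and that every encoding that expresses $h^*$ on Logistics has exponential size. The lower bounds are unconditional and allow any depth, width and precision.

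## 1 Introduction

A graph-based heuristic can only be as good as its graph. Chen, Thiébaux and Trevizan (2024) made this precise for three graphs. MPNNs can compute $h^{\max}$ and $h^{\mathrm{add}}$ on their grounded graphs SLG and FLG, but not on their much smaller lifted graph LLG. None of the three suffices for $h^+$ or $h^*$. They mention partial grounding as a possible way to trade size for expressiveness.

Later work examined other encodings and stronger networks (Horčík and Šír 2024; Drexler et al. 2024). Khandelwal and Sheth (2026) built a domain that defeats every fixed Weisfeiler–Leman dimension on two encodings. Results about particular graphs leave the design problem open, since the next graph might be both small and expressive. We ask how large *any* graph must be for an MPNN to compute a given heuristic on it.

The closest answers come from circuit complexity. Fan, Koutris and Zhao (2024) and Berkholz and Vinall-Smeeth (2025) bound circuits for join queries by width measures. Their bounds concern worst-case databases and allow only semiring operations. Lower bounds for symmetric circuits allow more general gates (Anderson and Dawar 2017; Dawar and Wilsenach 2020), and Dawar, Pago and Seppelt (2026) characterise polynomial orbit size by bounded treewidth. These results concern complete relations under full symmetric groups. Neither line gives the size that an arbitrary network needs on a given, possibly sparse, task.

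We obtain such bounds task by task. Our partially grounded learning graph (PLG) splits action schemas along tree decompositions. Splitting is an established technique (Helmert 2009; Corrêa et al. 2021, 2023), and the use of several decompositions at once comes from Marx (2013) and Abo Khamis, Ngo and Suciu (2017).

Our main contribution is a converse. From any graph that expresses $h^{\max}$ or $h^{\mathrm{add}}$, whatever its nodes stand for, we extract a splitting of proportional size that handles almost all actions. Under either of two natural conditions it handles all of them, and PLG is then optimal. The same tools classify the domains that admit graphs of lifted size and rule out subexponential graphs for $h^*$ on a standard benchmark.

## 2 Background and Notation

**Planning.** A *domain* $D$ consists of predicates and unit-cost STRIPS action schemas without constants. Let $k\ge2$ bound the arities of both. Constants hidden by $O$ and $\Omega$ depend only on $D$, and on $\varepsilon$ where it occurs.

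A *frame* $F=(\mathcal O,P)$ consists of a finite nonempty set of objects and a set of ground atoms, called propositions. A *marking* is a pair $s,G\subseteq P$, giving a state and a goal. A marked frame defines a STRIPS task. Its actions are the instantiated schemas whose preconditions lie in $P$, with effects restricted to $P$. If $P$ contains all relaxed-reachable atoms, this is the usual grounding.

Each add effect $e$ of a schema with precondition $B$ gives a *rule* $r=(B,e)$, with body $B$ and head $e$. Let $X$ be the set of variables in $B$ and $e$. An *instance* of $r$ is a map $\omega:X\to\mathcal O$ that sends all atoms of $r$ into $P$. Its restrictions $\omega|_S$, for $S\subseteq X$, are *partial instances*. We write $\Omega$ for the set of instances and $\Omega_S$ for the set of their restrictions to $S$.

Take $\oplus=\max$ for $h^{\max}$ and $\oplus=\sum$ for $h^{\mathrm{add}}$. The heuristic value is $\bigoplus_{p\in G}h(p)$, where $h(p)=0$ for $p\in s$ and otherwise

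$$h(p)=\min_{r=(B,e),\ \omega:\ \omega(e)=p}\Big(1+\bigoplus_{q\in\omega(B)}h(q)\Big).\tag{1}$$

A rule $(B,e)$ *subsumes* $(B',e')$ if some substitution maps $e$ to $e'$ and $B$ into $B'$. Two rules are equivalent if each subsumes the other. We simplify the rules as in query minimisation (Chandra and Merlin 1977). Discard those with $e\in B$, and repeatedly discard a rule subsumed by another. Then replace each survivor by an equivalent rule with the fewest variables. These steps do not change the solution of (1).

From now on, "rule" means one of these reduced rules. No rule subsumes another. A substitution by which a rule subsumes itself permutes $X$, since otherwise its image would be an equivalent rule with fewer variables.

**Tree decompositions.** The *primal graph* $H$ of a rule has vertex set $X$. It joins two variables if they occur in a common atom, the head included. A *tree decomposition* is a tree of vertex sets, called bags, in which each edge lies in some bag and the bags containing any given vertex form a nonempty subtree. Every clique lies in some bag. Contracting tree edges makes a decomposition *irredundant*, meaning that no bag contains another. It then has at most $k$ bags.

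A rule is *chordal* if $H$ has no induced cycle of length at least four. In that case $H$ has a decomposition whose bags are cliques. A rule is *acyclic* if it is chordal and every clique is contained in the variables of one atom.

Two vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a family of nonempty connected sets that pairwise touch. A set *hits* a bramble if it meets every member.

**Graph neural networks.** Graphs have node features and edge labels. The size of a graph is its number of nodes and edges. An MPNN layer updates each node from its own embedding and the multiset of (edge label, neighbour embedding) pairs. The output is a function of the multiset of final embeddings. In lower bounds, all these functions are arbitrary.

## 3 Representation

### 3.1 General Graphs

**Definition 3.1.** A *graph representation* $\mathcal G$ assigns to each frame $F$ a finite graph $\mathcal G(F)$ whose nodes include $P$. Every bijective renaming of objects that turns $F$ into $F'$ must extend to an isomorphism from $\mathcal G(F)$ to $\mathcal G(F')$. A marking is supplied as two extra bits on each proposition. We say that $\mathcal G$ *expresses* $h$ on $F$ if any two markings with different values of $h$ receive different outputs from some MPNN.

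Additional nodes may stand for actions, tuples, sets or anything else, and the construction need not be computable. SLG is a representation. LLG is simulated by building it for $s=P$ and silencing the nodes of unmarked atoms. Higher-order networks correspond to graphs whose nodes are tuples.

Some restriction on access to the state is necessary, since otherwise the construction could write $h^*$ into a node. Some symmetry in the frame is also necessary. Without it, each proposition can receive its own feature and the readout can be a lookup table. A constant number of copies of each object is enough for our purposes.

**Definition 3.2.** Let $t=k2^k$. The *cloned frame* $\hat F$ replaces each object of $F$ by $t$ clones. An atom over clones is a proposition of $\hat F$ if the corresponding atom over $\mathcal O$ is in $P$.

### 3.2 Partially Grounded Graphs

**Definition 3.3.** A set $C$ of partial instances *covers* an instance $\omega$ if $H$ has a tree decomposition such that $\omega|_S\in C$ for every bag $S$. Let $c_\varepsilon(r,F)$ be the least size of a set that covers at least a $1-\varepsilon$ fraction of the instances of $r$. Define

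$$\kappa_\varepsilon(F)=|P|+\sum_r c_\varepsilon(r,F),\qquad \kappa(F)=\kappa_0(F).$$

Thus $\kappa$ measures the best partial grounding when different ground actions may be split differently. Taking all cloned versions of a cover shows that $\kappa_\varepsilon(\hat F)\le t^k\kappa_\varepsilon(F)$.

We need a small cover that does not depend on object names. Call a family $\mathcal S$ of subsets of $X$ a *blocker* if it contains a bag of every decomposition. Then $C$ covers $\omega$ exactly when it meets the *demand* $\{\omega|_S:S\in\mathcal S\}$ for every blocker $\mathcal S$. Indeed, $C$ fails to cover $\omega$ exactly when $\{S:\omega|_S\notin C\}$ is a blocker.

We apply a simultaneous version of the method of Bar-Yehuda and Even (1981). Start with weight zero on each demand, and raise the weights of all unmet demands at the same rate. Add a partial instance as soon as the demands containing it have total weight one. Let $C_r$ be the set obtained when all demands are met.

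**Definition 3.4.** The *partially grounded learning graph (PLG)* has a fact node for each proposition. For each rule $(B,e)$ and each irredundant decomposition, choose a root bag containing the variables of $e$. Assign each body atom to a bag containing its variables. These choices depend only on $D$. For each tree node $u$, with bag $S_u$, add:

- a fact node $\langle u,\sigma\rangle$ for each restriction $\sigma$ of a member of $C_r$ to $I_u=S_u\cap S_{\mathrm{parent}(u)}$, unless $u$ is the root;
- an action node $[u,\tau]$ for each $\tau\in C_r$ with domain $S_u$, of cost 1 if $u$ is the root and 0 otherwise;
- edges labelled *pre* from $[u,\tau]$ to $\tau(\alpha)$ for each atom $\alpha$ assigned to $u$, and to $\langle v,\tau|_{I_v}\rangle$ for each child $v$;
- an edge labelled *add* from $[u,\tau]$ to $\tau(e)$ if $u$ is the root, and to $\langle u,\tau|_{I_u}\rangle$ otherwise.

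Node features record only the kind of node and its cost.

## 4 Expressiveness

This section bounds the size needed to express each heuristic. Proofs are in the appendix. We start with the upper bound, whose network does not depend on the domain.

**Theorem 4.1 (One MPNN computes $h^{\max}$ on PLG).** *PLG is a graph representation of size $O(\kappa(F))$, computable in polynomial time for fixed $D$. If dynamic programming for (1) converges in $L$ iterations, then a fixed pair of MPNN layers repeated $kL$ times computes $h^{\max}$. The same holds for $h^{\mathrm{add}}$ if no rule repeats a predicate in its body.*

Our main result is a converse that holds for every domain and every frame. Its proof has three steps. Symmetry ties each edge of the graph to a few objects. A parity construction shows that, for each ground action, these sets of objects must hit every bramble of the rule. An information-theoretic form of treewidth duality then converts this property into tree decompositions.

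**Theorem 4.2 (Every graph is as large as an almost complete partial grounding).** *Let $\varepsilon\in(0,1)$. If $\mathcal G$ expresses $h^{\max}$ or $h^{\mathrm{add}}$ on $\hat F$, then*

$$|\mathcal G(\hat F)|=\Omega\big(\kappa_\varepsilon(\hat F)\big).$$

The exceptional fraction can often be removed. The *skew* of a rule in a frame is the least $\rho\ge1$ such that, for all $S$, each member of $\Omega_S$ extends to at most $\rho|\Omega|/|\Omega_S|$ instances. Cloning preserves skew. We call a family of frames *regular* if its skew is bounded. Frames consisting of all well-typed atoms have skew 1.

**Theorem 4.3 (PLG is optimal).** *If $\mathcal G$ expresses $h^{\max}$ or $h^{\mathrm{add}}$ on $\hat F$, then*

$$|\mathrm{PLG}(\hat F)|=O\big(\rho\cdot|\mathcal G(\hat F)|\big).$$

*Here $\rho$ is the largest skew of a non-chordal rule with at least five variables, and $\rho=1$ if there is no such rule.*

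In particular, PLG is optimal up to a constant factor on every cloned frame if the schemas have at most four parameters. It is optimal on regular cloned frames in every domain.

Next we determine when a graph can be linear in the number of propositions, as LLG is.

**Theorem 4.4 (Linear size is possible exactly for acyclic domains).** *If all rules are acyclic, then $|\mathrm{PLG}(F)|=O(|P|)$ for every frame. Otherwise there are frames with $|P|$ arbitrarily large on which every representation that expresses $h^{\max}$ or $h^{\mathrm{add}}$ has size $\Omega(|P|^{k/(k-1)})$.*

The counterexample to LLG of Chen, Thiébaux and Trevizan is acyclic, so that failure can be repaired at linear size. Blocksworld, Ferry and Gripper are also acyclic. The loading rule of Logistics forms a triangle on package, vehicle and location, so no linear-size repair exists for it.

These lower bounds range over all markings, including states that violate a domain's intended invariants. The last result uses only ordinary, solvable tasks.

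**Theorem 4.5 (No subexponential graph expresses $h^*$ or $h^+$).** *For infinitely many $n$, there is a Logistics frame with $n$ objects on which every representation that expresses $h^*$ has size $2^{\Omega(n)}$. This holds even if only legal tasks with one city, one truck and fixed static facts must be distinguished. The same bound holds for $h^+$ in a delete-free domain with two schemas.*

## 5 Conclusion

For $h^{\max}$, partial grounding is the best possible representation under broad conditions, and acyclicity decides whether its size can be linear. For $h^*$, no change of graph avoids exponential size, even in Logistics.

We do not know whether Theorem 4.2 holds with $\varepsilon=0$ for large non-chordal rules on highly skewed frames. Our lower bounds also do not cover networks that break symmetry with identifiers or random features, or graphs rebuilt by arbitrary computation in each state. A method that beats the bounds must leave our model in some such way.

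## A Proofs of Theorems

Logarithms are to base 2.

### Theorem 4.1 (One MPNN computes $h^{\max}$ on PLG)

*Proof.* The construction of $C_r$ breaks no ties, so it commutes with renaming objects. It has at most one phase per partial instance. Each phase multiplies a common denominator of the weights by at most the number of demands, so the running time is polynomial.

Let $y$ be the final total weight. The demands containing any partial instance weigh at most one in total. An optimal cover meets every demand, so $y\le c_0(r,F)$. Each member of $C_r$ carries weight exactly one, and each demand has at most $2^k$ members. Hence $|C_r|\le 2^ky$, which gives the size bound.

Fix a decomposition and choose one action node per bag so that adjacent choices agree. The choices combine into a map $\omega:X\to\mathcal O$. This is an instance, because every atom lies in a bag and every choice is a partial instance. Conversely, every instance arises in this way for some decomposition, because $C_r$ is a cover.

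Read PLG as a delete-free task. Eliminating its auxiliary facts from the $h^{\max}$ equations therefore gives (1). The same holds for $h^{\mathrm{add}}$ when body predicates are distinct, since no proposition is then counted twice.

Initialise the facts in $s$ to 0 and all others to $\infty$. In odd layers, an action node applies $\oplus$ to its *pre* neighbours and adds its cost. In even layers, a fact node takes the minimum of itself and its *add* neighbours. Values never fall below the true ones, and $k$ pairs of layers complete at least one iteration of (1). The readout applies $\oplus$ to the goals. ∎

### Theorem 4.2 (Every graph is as large as an almost complete partial grounding)

We need four lemmas. Suppose a frame has disjoint *classes* of objects, each of size at least five, and is unchanged by permutations within classes. Let $\Gamma=\Gamma_1\times\dots\times\Gamma_n$ be the product of the alternating groups on the classes.

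An element of $\Gamma$ may extend to the graph in several ways, so we pass to a quotient. A *cell* is a node orbit under the graph automorphisms that fix every proposition. Each proposition is a cell, and embeddings are constant on cells under every marking. Extensions of elements of $\Gamma$ normalise this group of automorphisms and are unique modulo it. Thus $\Gamma$ acts on cells. The action preserves cell sizes and the number of edges of each label from a node of one cell into another cell.

A *link* is an ordered pair of equal or adjacent cells. There are at most twice as many links as the size of the graph. The *support* of a cell or link is the set of classes $i$ such that $\Gamma_i$ does not fix it. Supports are constant on orbits, since each $\Gamma_i$ is normal. The support of a link is the union of the supports of its cells. The support of a proposition contains every class that it mentions.

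The first lemma uses the commutator argument familiar from Ribet's lemma on products of perfect groups.

**Lemma A.1.** *A link whose support has size $j$ has an orbit of size at least $2^{j/2}$.*

*Proof.* Let $L$ be its stabiliser. Consider the two chains of subgroups between $L$ and $\Gamma$ given by $L\Gamma_1\cdots\Gamma_i$ and by $L\Gamma_i\cdots\Gamma_n$.

Suppose that $\Gamma_i$ lies in both $L\Gamma_1\cdots\Gamma_{i-1}$ and $L\Gamma_{i+1}\cdots\Gamma_n$. For $a,b\in\Gamma_i$, there are then $u\in\Gamma_1\cdots\Gamma_{i-1}$ and $v\in\Gamma_{i+1}\cdots\Gamma_n$ with $au,bv\in L$. Hence $[a,b]=[au,bv]\in L$. Commutators generate $\Gamma_i$, so $\Gamma_i\subseteq L$.

Each class in the support therefore gives a strict step in one of the chains. One chain has at least $j/2$ strict steps, and each at least doubles the order. So $[\Gamma:L]\ge2^{j/2}$. ∎

The second lemma adapts the argument of Cai, Fürer and Immerman (1992), in the form given by Dawar and Richerby (2007), to an unknown graph.

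**Lemma A.2.** *Let $H$ be a graph on $X$ with a bramble $\mathfrak B$. Let $m_0$ and $m_x$, for $x\in X$, be markings. Let $Z$ map cells to subsets of $X$ and be constant on orbits. Suppose that:*

1. *$m_0$ and $m_x$ agree on each proposition $p$ with $x\notin Z(p)$;*
2. *for each path in $H$ from $x$ to $x'$, some $\pi\in\Gamma$ takes $m_x$ to $m_{x'}$ and fixes every cell $z$ for which $Z(z)$ avoids the path;*
3. *there is no link $(z,y)$ such that $Z(z)\cup Z(y)$ hits $\mathfrak B$.*

*Then every MPNN has the same output on $m_0$ and $m_x$ whenever $x$ lies in a member of $\mathfrak B$.*

*Proof.* Write $\mathbf h^\ell_0$ and $\mathbf h^\ell_x$ for the embeddings after $\ell$ layers. We show that $\mathbf h^\ell_0(z)=\mathbf h^\ell_x(z)$ whenever $x$ lies in a member $M$ that avoids $Z(z)$. For $\ell=0$ this is condition 1.

For the inductive step, let $y$ be adjacent to $z$. By condition 3, some member $M'$ avoids $Z(z)\cup Z(y)$. Choose $x'\in M'$ and a path from $x'$ to $x$ inside $M\cup M'$, and let $\pi$ be given by condition 2. Make these choices depend on $y$ only through $Z(y)$. By induction and equivariance,

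$$\mathbf h^\ell_0(y)=\mathbf h^\ell_{x'}(y)=\mathbf h^\ell_x(\pi y).$$

The path avoids $Z(z)$, so $\pi$ fixes $z$. Thus $\pi$ permutes the neighbours of $z$ with the given value of $Z$, preserving edge labels and multiplicities. A node of $z$ therefore receives the same multiset under both markings. This completes the induction.

For the readout, apply the same matching to all cells $y$, with $\emptyset$ in place of $Z(z)$. It preserves cell sizes, so the final multisets agree. ∎

Now suppose that $\mathcal G$ expresses $h^{\max}$ or $h^{\mathrm{add}}$ on $\hat F$. Take the clones of each object as a class, so that supports are subsets of $\mathcal O$. Fix a rule $r=(B,e)$ with at least one instance in $F$. A partial map from $X$ to $\mathcal O$ is *visible* if its image lies in the support of some link. Restrictions of visible maps are visible. Let $\nu$ be the number of visible maps.

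The use of a parity system on a minimised rule below follows Atserias, Bulatov and Dalmau (2007).

**Lemma A.3.** *We have $\nu=O(|\mathcal G(\hat F)|)$. For every instance $\omega$ of $r$ in $F$, every bramble of $H$ is hit by a set $S$ such that $\omega|_S$ is visible.*

*Proof.* An orbit of links with support of size $j$ makes at most $(j+1)^k$ maps visible. By Lemma A.1, it contains at least $2^{j/2}$ links. The ratio is bounded in terms of $k$, and summing over orbits proves the first claim.

For the second, suppose that no such $S$ hits a bramble $\mathfrak B$. We construct two indistinguishable markings with different heuristic values.

*Restricting the bramble.* Let $X_e$ be the variables of $e$. They form a clique. The map $\omega|_{X_e}$ is visible, because the cloned versions of $\omega(e)$ are nodes. So some member $M_0$ avoids $X_e$. Let $K$ be the component of $H-X_e$ containing $M_0$, and put $X'=K\cup X_e$.

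Every member touches $M_0$ and hence meets $X'$. Every edge leaving $X'$ starts in the clique $X_e$. Thus a connected set that meets $X'$ has a connected intersection with it. Applying this to members and to unions of two members shows that $\mathfrak B'=\{M\cap X':M\in\mathfrak B\}$ is a bramble. It is a bramble of the graph $H'$ on $X$ that keeps only the edges inside $X'$. Any set that hits $\mathfrak B'$ also hits $\mathfrak B$. Fix $u\in M_0$.

*The markings.* Regard $X$ as a subset of $\{1,\dots,k\}$. Write the clones of an object $o$ as $(o,x,a)$, where $x\in\{1,\dots,k\}$ is the *tag* and $a\in\mathbb F_2^k$. For $b\in\mathbb F_2^X$, a *$b$-labelling* of an atom $\alpha$ gives each of its variables $x$ a vector $a_x$ such that

$$\sum_{y:\,xy\in E(H')}a_x(y)=b(x),\qquad a_x(y)=a_y(x)\ \text{ for edges }xy\text{ of }H'\text{ within }\alpha.\tag{2}$$

Substituting $(\omega(x),x,a_x)$ for each $x$ turns $\alpha$ into a proposition of $\hat F$. The state for $b$ consists of all propositions obtained in this way from $B$, and the goal consists of all those obtained from $e$.

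Let $m_0$ be the marking for $b=0$, and let $m_x$ be the marking for the indicator vector of $x$. Since $u\notin X_e$, the markings $m_0$ and $m_u$ have the same goal $G$. The zero labelling shows that $G\ne\emptyset$.

*They are indistinguishable.* Let $Z(z)$ be the preimage under $\omega$ of the support of $z$. We check Lemma A.2 for $H'$ and $\mathfrak B'$. A proposition marked differently by $m_0$ and $m_x$ mentions a clone of $\omega(x)$, which gives condition 1. Condition 3 is our supposition.

For condition 2, take a simple path from $x$ to $x'$. For each vertex $v$ on it, let $d_v$ be the indicator vector of its neighbours along the path. Let $\pi$ send $(\omega(v),v,a)$ to $(\omega(v),v,a+d_v)$ and fix all other clones. Translations of $\mathbb F_2^k$ are even permutations, so $\pi$ lies in the product of the groups $\Gamma_{\omega(v)}$ along the path. It preserves the agreements in (2) and, if $x\ne x'$, changes the parity at exactly these two vertices. So it takes $m_x$ to $m_{x'}$.

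Hence no MPNN distinguishes $m_0$ from $m_u$.

*Under $m_0$, every goal costs at most 1.* A goal comes from a $0$-labelling of $e$. This assigns a bit to every edge of $H'$ that meets $X_e$. Summing (2) over $X_e$ shows that the bits between $X_e$ and $K$ sum to zero. Since $K$ is connected, we can assign bits to its internal edges so that every vertex of $K$ has even sum, working upwards from the leaves of a spanning tree.

For $x\notin X_e$, let $a_x$ list the bits on the edges at $x$, with zeros elsewhere. Every body atom now has a $0$-labelling, so $r$ achieves the goal in one step.

*Under $m_u$, every goal costs at least 2.* Replacing objects by their tags maps the state into $B$ and each goal to $e$. Since $e\notin B$, no goal is in the state.

Suppose an instance $\sigma$ of a rule $r'$ achieves a goal in one step. Then $\gamma=\mathrm{tag}\circ\sigma$ shows that $r'$ subsumes $r$. So $r'=r$, and $\gamma$ is a permutation of $X$ that fixes $e$ and permutes $B$. The map $\sigma\circ\gamma^{-1}$ sends each $x$ to a clone with tag $x$. It sends $B$ into the state and $e$ into the goal. Its vectors $a_x$ therefore satisfy (2) for every atom. Summing the parity equations over $X$ counts each edge twice and gives $0=1$, a contradiction.

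Thus $h^{\max}$ is at most 1 under $m_0$ and at least 2 under $m_u$. Likewise $h^{\mathrm{add}}$ is at most $|G|$ under $m_0$ and at least $2|G|$ under $m_u$. This contradicts the assumption on $\mathcal G$. ∎

It remains to pass from brambles to decompositions. The duality theorem of Seymour and Thomas (1993) does this when the cost of a bag is its cardinality. We need a version in which the cost is the information carried by a partial instance. The proof adapts those of Amini et al. (2009) and Mazoit (2013).

**Lemma A.4.** *Let $\delta\ge0$ and let $f:2^X\to\mathbb R$ satisfy*

$$f(X\setminus(U\cup U'))=f(X\setminus U)+f(X\setminus U')-f(X)\tag{3}$$

*whenever $U$ and $U'$ do not touch, and*

$$f(S\cup S')+f(S\cap S')\le f(S)+f(S')+\delta\tag{4}$$

*for all $S,S'$. Suppose every bramble, including the empty one, is hit by a set $S$ with $f(S)\le\theta$. Then $H$ has a tree decomposition in which every bag has $f\le\theta+2^{k+1}\delta$.*

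*Proof.* For non-touching $U,U'$, write $\lambda(U,U')=f(X\setminus(U\cup U'))$. By (3) and two applications of (4), any two non-touching pairs satisfy

$$\lambda(U\cup Y,U'\cap Y')+\lambda(U\cap Y,U'\cup Y')\le\lambda(U,U')+\lambda(Y,Y')+2\delta.\tag{5}$$

Let $\mathcal L$ be a nonempty family of subsets of $X$ that is closed under subsets. Put $\theta_{\mathcal L}=\theta+2\delta(2^k-|\mathcal L|)$. An *$\mathcal L$-decomposition* is a tree decomposition of $H-W$, for some $W\subseteq X$, with two properties:

- every bag has $f\le\theta_{\mathcal L}$;
- every component of $H[W]$ belongs to $\mathcal L$ and has all its outside neighbours in one bag.

We want a $\{\emptyset\}$-decomposition. Suppose there is none, and take a maximal $\mathcal L$ that has no $\mathcal L$-decomposition.

We claim that any two sets outside $\mathcal L$ touch. Given this, the connected sets outside $\mathcal L$ form a bramble, which is hit by some $S$ with $f(S)\le\theta$. All components of $H-S$ then belong to $\mathcal L$. The single bag $S$ is an $\mathcal L$-decomposition, a contradiction.

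To prove the claim, suppose $A,A'\notin\mathcal L$ do not touch. We may assume that both are minimal sets outside $\mathcal L$. Choose non-touching $Y\supseteq A$ and $Y'\supseteq A'$ that minimise $\lambda(Y,Y')$. Put $Q=X\setminus(Y\cup Y')$.

By maximality there is an $(\mathcal L\cup\{A\})$-decomposition. Let $W$ be its removed set. Its bags satisfy $f(S_v)\le\theta_{\mathcal L}-2\delta$. It is not an $\mathcal L$-decomposition, so $A$ is a component of $H[W]$. Attach each component to a bag that contains its neighbours, and root the tree where $A$ is attached.

Let $V_v$ be the union of the bags and attached components in the subtree at $v$, leaving out $A$. The sets $U_v=X\setminus V_v$ and $U'_v=V_v\setminus S_v$ do not touch, and $A\subseteq U_v$. Define new bags

$$S'_v=(S_v\cap Y')\cup(V_v\cap Q).$$

The complement of $S'_v$ is $(U_v\cup Y)\cup(U'_v\cap Y')$. The pair $(U_v\cap Y,\,U'_v\cup Y')$ was a candidate in the choice of $(Y,Y')$. So (5) gives

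$$f(S'_v)\le f(S_v)+2\delta\le\theta_{\mathcal L}.$$

The new bags decompose $H[(Y'\setminus W)\cup Q]$. A vertex of $Y'\setminus W$ keeps its old bags. A vertex of $Q$ occurs in the root, and in all ancestors of any bag containing it. Edges within $Y'\setminus W$ or within $Q$ are therefore covered. For an edge $yq$ with $y\in Y'\setminus W$ and $q\in Q$, use an old bag containing both if $q\notin W$. Otherwise use the bag to which the component of $q$ is attached.

Each component of $H[W\cap Y']$ lies in an old component other than $A$, attached at some $v$. So it belongs to $\mathcal L$, and its outside neighbours lie in $S'_v$.

Repeat the construction with $(A,Y)$ and $(A',Y')$ exchanged. The two resulting decompositions share only the vertices of $Q$, and both roots contain $Q$. Their removed sets do not touch. Joining the roots gives an $\mathcal L$-decomposition, a contradiction. ∎

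*Proof of Theorem 4.2.* Fix a rule with $\Omega\neq\emptyset$ in $F$. For a partial instance $\tau$, let $\mu(\tau)$ be the fraction of instances that extend it. Draw $\omega\in\Omega$ uniformly and define

$$f_\omega(S)=-\log\mu(\omega|_S).$$

Equation (3) holds for every $\omega$. To see this, let $U,U'$ not touch and put $S=X\setminus(U\cup U')$. No atom meets both $U$ and $U'$. So the extensions of $\omega|_S$ are all combinations of some $a$ assignments to $U$ and some $a'$ assignments to $U'$. The restrictions of $\omega$ to $S$, $X\setminus U$, $X\setminus U'$ and $X$ have $aa'$, $a$, $a'$ and $1$ extensions respectively, which gives (3).

Inequality (4) holds for most $\omega$. For fixed $S,S'$, we have

$$\mathbb E\,2^{f_\omega(S\cup S')+f_\omega(S\cap S')-f_\omega(S)-f_\omega(S')}
=\sum_{\tau\in\Omega_{S\cup S'}}\frac{\mu(\tau|_S)\,\mu(\tau|_{S'})}{\mu(\tau|_{S\cap S'})}
\le\sum_{\sigma\in\Omega_{S\cap S'}}\frac{\mu(\sigma)^2}{\mu(\sigma)}=1.$$

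By Markov's inequality, (4) fails for some pair with probability at most $4^k2^{-\delta}$.

Put $\theta=\delta+\log\nu$. The probability that $\omega$ has a visible restriction with $\mu<2^{-\theta}$ is at most $\nu2^{-\theta}=2^{-\delta}$.

Choose $\delta$ so that $2^\delta=(4^k+1)/\varepsilon$. For at least a $1-\varepsilon$ fraction of instances, neither failure occurs. By Lemma A.3, each such $f_\omega$ satisfies the hypotheses of Lemma A.4. These instances are therefore covered by

$$C=\{\tau:\ \mu(\tau)\ge2^{-\theta-2^{k+1}\delta}\}.$$

The values of $\mu$ sum to one on each $\Omega_S$. Hence

$$c_\varepsilon(r,F)\le|C|\le 2^k\Big(\frac{4^k+1}{\varepsilon}\Big)^{2^{k+1}+1}\nu=O\big(|\mathcal G(\hat F)|\big).$$

Sum over the rules, and use $|P|\le|\mathcal G(\hat F)|$ and $\kappa_\varepsilon(\hat F)\le t^k\kappa_\varepsilon(F)$. ∎

### Theorem 4.3 (PLG is optimal)

*Proof.* By Theorem 4.1 and $\kappa(\hat F)\le t^k\kappa(F)$, it suffices to show that $c_0(r,F)=O(\rho|\mathcal G(\hat F)|)$ for each rule with $\Omega\ne\emptyset$.

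Suppose $r$ is chordal. The singletons of a clique form a bramble, so by Lemma A.3 every restriction of an instance to a clique is visible. The visible partial instances thus cover $\Omega$, and $c_0\le\nu$.

The only non-chordal graph on at most four vertices is the cycle $1234$. Suppose the visible partial instances do not cover $\omega$. Then its restriction to one of $123,134$ is invisible, and so is its restriction to one of $124,234$. These two triples share two adjacent vertices. The two corresponding singletons and the remaining edge form a bramble, and every set that hits it contains one of the two triples. This contradicts Lemma A.3, so again $c_0\le\nu$.

For any other rule, let $w$ be the minimum over decompositions of the largest $|\Omega_S|$ among the bags. One irredundant decomposition gives $c_0\le kw$. Now let $C$ cover half of $\Omega$. Each covered instance has a restriction in $C$ to some $S$ with $|\Omega_S|\ge w$. Each such restriction extends to at most $\rho|\Omega|/w$ instances, so $|C|\ge w/(2\rho)$. Hence $c_0\le2k\rho\,c_{1/2}$, and the preceding proof bounds $c_{1/2}$. ∎

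### Theorem 4.4 (Linear size is possible exactly for acyclic domains)

*Proof.* An acyclic rule has a decomposition in which every bag $S$ lies within one atom. Then $|\Omega_S|\le|P|$, so $\kappa=O(|P|)$ if all rules are acyclic.

Suppose some rule is not acyclic. We find a bramble of $q$ disjoint sets $M_1,\dots,M_q$, with $3\le q\le k$, such that no atom meets all of them. If some clique lies in no atom, take its singletons. Otherwise $H$ has an induced cycle of length at least four, which we cut into three nonempty paths. An atom meeting all three paths would create a triangle in that cycle.

For $i\in\{1,\dots,n\}^q$, let $\omega_i(x)=(x,i_j)$ if $x\in M_j$, and $\omega_i(x)=(x,0)$ if $x$ is in no member. Let $F$ consist of these objects and the images of the rule's atoms under all $\omega_i$. Each atom misses some $M_j$, so $\hat F$ has $O(n^{q-1})$ propositions. It has at least $n$.

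By Lemma A.3, each $\omega_i$ has a visible restriction to a set that meets every $M_j$. This restriction determines $i$. Hence $\nu\ge n^q$ and $|\mathcal G(\hat F)|=\Omega(n^q)$. Finally, $q/(q-1)\ge k/(k-1)$. ∎

### Theorem 4.5 (No subexponential graph expresses $h^*$ or $h^+$)

*Proof.* We use a standard consequence of the existence of cubic expanders (see Hoory, Linial and Wigderson 2006). For some $c>0$, there are arbitrarily large connected cubic graphs $H$, on vertex sets $X$, in which deleting fewer than $c|X|$ vertices leaves a component with more than $|X|/2$ vertices. The connected sets with more than $|X|/2$ vertices form a bramble $\mathfrak B$. Every set that hits it has size at least $c|X|$.

*The frame.* There is one city, one truck and a depot. For each $x\in X$ there is a class of 8 further locations $(x,a)$, where $a$ assigns a bit to each neighbour of $x$. For each ordered pair $(x,y)$ of equal or adjacent vertices there is a class of 64 packages $(l,l')$, where $l$ and $l'$ are locations over $x$ and $y$. The propositions are the static facts and all well-typed *at* and *in* atoms. There are $n=\Theta(|X|)$ objects, and permutations within classes preserve the frame.

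*The tasks.* For $b\in\mathbb F_2^X$, define a graph $J_b$ on the locations $(x,a)$ with $\sum_y a(y)=b(x)$. Join distinct $(x,a)$ and $(y,a')$ if $x=y$, or if $xy\in E(H)$ and $a(y)\ne a'(x)$. For every $b$, this graph has $4|X|$ vertices and $18|X|$ edges.

An independent set has at most one location over each $x$. For $b=0$, the zero vectors give one of size $|X|$. If $b$ indicates a single vertex, summing the parities shows that there is none of that size. So the vertex cover number $\mathrm{vc}(J_b)$ differs between these cases.

We encode it in a transport task, following Helmert (2003). If $ll'$ is an edge of $J_b$, then package $(l,l')$ starts at $l$ and must reach $l'$. All other packages start at the depot and have no goal. The truck also starts at the depot.

Each of the $36|X|$ moving packages needs a load and an unload. The truck must drive to every vertex of $J_b$. Two adjacent vertices cannot both be visited only once, because packages travel between them in both directions. So at least $4|X|+\mathrm{vc}(J_b)$ drives are needed. This many suffice: visit a minimum vertex cover, then the other vertices, then the cover again. Therefore

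$$h^*=76|X|+\mathrm{vc}(J_b).$$

*The lower bound.* Let $m_0$ be the task for $b=0$, and let $m_x$ be the task for the indicator vector of $x$. Let $Z(z)$ consist of the vertices of $H$ that index a class in the support of $z$. A proposition marked differently by $m_0$ and $m_x$ mentions a package whose class involves $x$. This gives condition 1 of Lemma A.2.

For condition 2, translate the locations along a path by the vectors $d_v$ from Lemma A.3, and rename the packages accordingly. On each class this is a translation of a binary vector space of dimension at least three, so it is an even permutation. It is the identity on classes that involve no vertex of the path. It takes the task for one endpoint to the task for the other.

If $\mathcal G$ distinguishes these tasks whenever $h^*$ differs, condition 3 must fail. So $Z(z)\cup Z(y)$ hits $\mathfrak B$ for some link $(z,y)$. Each class involves at most two vertices, so the support of this link has at least $c|X|/2$ classes. By Lemma A.1 there are at least $2^{c|X|/4}$ links, and the graph has size $2^{\Omega(n)}$.

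*The delete-free domain.* One schema adds $\mathit{open}(l)$ and has no precondition. The other requires $\mathit{touches}(p,l)$ and $\mathit{open}(l)$, and adds $\mathit{done}(p)$. Use the same objects and classes, with all well-typed atoms as propositions. In the state for $b$, each moving package touches its two endpoints and nothing else holds. The goal is that all moving packages are done. Then $h^+=36|X|+\mathrm{vc}(J_b)$, and the lower bound argument applies unchanged. ∎
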